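# Exact orders of Hölder calmness at regular solutions of discretized vector optimization problems

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Replacing the feasible set by a fine grid does little harm to a smooth scalar problem. If the minimizer is unique, interior and nondegenerate, the best point of a grid of mesh $u$ lies within $O(u)$ of it. With several objectives one keeps all nondominated points of the grid, and the question is how far they can lie from the efficient set.

Bednarczuk [4] used strict and strong solutions to derive Hölder calmness under calm and lower Lipschitz perturbations of the feasible set. Grids are a basic example of such perturbations. Under quadratic growth she obtains the order $1/4$, and she closes by pointing to the contrast with the scalar case. For two convex quadratic objectives, Ondes and Hunter [8] bound the discretization error by a multiple of the square root of the dispersion of the points. Both bounds depend on the perturbation only through its size. They do not tell which order a given grid has, or which discretization is best.

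We study these two questions for smooth problems with $n$ variables, $m$ objectives and $\ell$ active inequality constraints, where $n\ge m+\ell$. No convexity is assumed. The upper estimates hold at strong solutions. The lower estimates hold at *regular* solutions, which are solutions without ties that satisfy the classical rank, strict complementarity and second order conditions.

* **The order is arithmetic.** For a lattice $\Lambda$ it equals $(1+\omega)/(1+2\omega)$, where $\omega$ measures how closely the dual lattice approaches the spans of the gradients along the efficient set (Theorem 5.1). Equality is proved under a condition on the constraint normals and on the directions common to these spans. The condition holds for every lattice if $m\geq2$, the solution is interior and the spans have no common direction.
* **Almost every lattice has order $n/(n+r)$**, where $r=\min\{n,2m+\ell-2\}$, provided that $m\ge2$ and the spans sweep out a set of the largest possible dimension (Theorem 6.1). This gives the exact proximity exponent for almost all strictly convex quadratic integer problems with $2\le m\le n$ (Corollary 6.1).
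* **An explicit union of anisotropic grids is optimal.** With $N$ points its error is $O(N^{-1/(n+m+\ell-1)})$. No point set has a better order uniformly over small rigid motions of the problem (Theorem 7.1).

For interior regular solutions and about $N$ points per unit volume the errors compare as follows.

| Problem and discretization | Error |
|---|---|
| $m=1$, any fixed lattice, rescaled | $O(N^{-1/n})$ |
| $m\ge 2$, best point set in the above sense | $N^{-1/(n+m-1)}$ |
| $m\ge2$, spans as in Theorem 6.1, almost every lattice | $N^{-1/(n+r)}$, up to a logarithm |
| $m\geq2$, rational strictly convex quadratics in general position, cubic grid | $N^{-1/(2n)}$ |

The local structure of the efficient set at regular solutions goes back to Smale [10] and Wan [11]. Applying the flatness theorem to thin caps is an idea familiar from Bárány and Larman [3]. Exponents such as $\omega$ belong to the theory of rational points near manifolds, see [5]. Our Borel–Cantelli argument follows Athreya and Margulis [1, 2]. Unions of anisotropic grids occur, for other purposes, as sparse grids [6].

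## 2 Preliminaries

Let $X=\mathbb R^n$ and $Y=\mathbb R^m$ carry Euclidean norms, with open unit balls $B_X$ and $B_Y$. Let $\mathcal K\subset Y$ be a closed convex pointed cone with nonempty interior, and let $f:X\to Y$ be of class $C^\infty$. We write $z\preceq x$ if $f(x)-f(z)\in\mathcal K$. The *solution set* $S(f,A,\mathcal K)$ consists of those $x\in A$ for which no $z\in A$ satisfies $f(x)-f(z)\in\mathcal K\setminus\{0\}$. If $A$ is finite, then for every $x\in A$ there is a solution $z\preceq x$.

We consider the problem

$$\mathcal K\text{-}\min f(x)\quad\text{subject to } x\in A_0, \tag{$P_0$}$$

where $A_0$ is compact. We put $S_0=S(f,A_0,\mathcal K)$ and fix $x_0\in S_0$. The following is assumed throughout.

* Near $x_0$ the set $A_0$ is given by $g_j(x)\le0$, $j=1,\dots,\ell$, where $g=(g_1,\dots,g_\ell)$ is $C^\infty$ and $g(x_0)=0$. The case $\ell=0$ is allowed.
* There is $\xi\in X$ with $\langle\nabla g_j(x_0),\xi\rangle<-1$ for all $j$.
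* The number $p=m+\ell-1$ is less than $n$.

For $x\in X$ and $\rho>0$ put

$$V(x)=\operatorname{span}\{\nabla f_i(x),\nabla g_j(x)\}_{i,j},\qquad S_\rho=S_0\cap(x_0+\rho B_X),\qquad \Gamma_\rho=\bigcup_{s\in S_\rho}V(s).$$

For small $\rho$ we have $\dim V(s)\le p$ on $S_\rho$. Otherwise $(f,g)$ would be a submersion at $s$, and $f$ could be decreased with $g$ fixed.

For a locally finite set $P\subset X$ put $S(P)=S(f,A_0\cap P,\mathcal K)$ and

$$E_\rho(P)=\sup\{\operatorname{dist}(y,S_0): y\in S(P),\ \|y-x_0\|<\rho\},\qquad \sup\emptyset=0.$$

A lattice $\Lambda=G\mathbb Z^n$, $\det G\neq0$, defines the parametric problem

$$\mathcal K\text{-}\min f(x)\quad\text{subject to } x\in A_0\cap u\Lambda,\qquad u>0. \tag{$P_u$}$$

**Definition 2.1** *The solution mapping of $(P_u)$ is* calm of order $\gamma$ *at $(0,x_0)$ if $E_\rho(u\Lambda)=O(u^\gamma)$ as $u\to0$, for some $\rho>0$. The supremum of these orders is denoted by $\gamma(\Lambda)$.*

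The letters $c,C$ denote positive constants which may change from line to line. They may depend on the problem and on the radii, and also on $\Lambda$ when $\Lambda$ is fixed and $u\to0$.

Let $\Lambda^*=\{k:\langle k,x\rangle\in\mathbb Z\text{ for all }x\in\Lambda\}$. For a nonempty union $\Gamma$ of linear subspaces put

$$D(\Lambda,\Gamma)=\sup_{k\in\Lambda^*\setminus\{0\}}\min\{\|k\|^{-1/2},\ \operatorname{dist}(k,\Gamma)^{-1}\}.$$

Let $\pi_V$ be the orthogonal projection onto a subspace $V$. A *plate* is a set

$$T(a,V,d)=\{z:\|z-a\|\le d,\ \|\pi_V(z-a)\|\le d^2\}.$$

Khinchin's flatness theorem (see [7]) provides $\kappa=\kappa(n)\ge1$ with the following property. If a convex body $T$ misses a lattice $\Lambda$, then $\max_T\langle k,\cdot\rangle-\min_T\langle k,\cdot\rangle\le\kappa$ for some $k\in\Lambda^*\setminus\{0\}$.

**Lemma 2.1** *If $V\subset\Gamma$ and $\kappa D(\Lambda,\Gamma)\le d\le1$, then every plate $T(a,V,d)$ meets $\Lambda$.*

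**Proof.** The plate contains $a+d^2B_X$ and $a+(V^\perp\cap dB_X)$. If it misses $\Lambda$, some $k\in\Lambda^*\setminus\{0\}$ satisfies $2d^2\|k\|\le\kappa$ and $2d\operatorname{dist}(k,V)\le\kappa$. Hence $d<\kappa D(\Lambda,\Gamma)$. □

Let $\omega(\Lambda,\Gamma)\in[0,\infty]$ be the supremum of those $\tau\ge0$ for which

$$\operatorname{dist}(k,\Gamma)\le\|k\|^{-\tau}$$

has infinitely many solutions $k\in\Lambda^*$. The function $\beta(\tau)=(1+\tau)/(1+2\tau)$ decreases strictly from $\beta(0)=1$ to $\beta(\infty)=1/2$.

**Lemma 2.2** *The function $u\mapsto D(u\Lambda,\Gamma)$ is nondecreasing and is $O(u^{1/2})$. If $\tau>\omega(\Lambda,\Gamma)$, it is $O(u^{\beta(\tau)})$. If $0\le\tau<\omega(\Lambda,\Gamma)$, it is at least $u^{\beta(\tau)}$ along a sequence $u\to0$.*

**Proof.** The first assertion follows from

$$D(u\Lambda,\Gamma)=\sup_{k\in\Lambda^*\setminus\{0\}}\min\{(u/\|k\|)^{1/2},\ u/\operatorname{dist}(k,\Gamma)\}. \tag{1}$$

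Let $\tau>\omega(\Lambda,\Gamma)$. No $k\neq0$ has distance $0$ from $\Gamma$, since its multiples would too. Hence $\operatorname{dist}(k,\Gamma)\ge c\|k\|^{-\tau}$ for all $k\ne0$. We bound the minimum in (1) by the geometric mean with weights $2\tau/(1+2\tau)$ and $1/(1+2\tau)$, which is $O(u^{\beta(\tau)})$.

Conversely, if $\operatorname{dist}(k,\Gamma)\le\|k\|^{-\tau}$ and $u=\|k\|^{-1-2\tau}$, both terms in (1) are at least $u^{\beta(\tau)}$. □

We put $\omega=\lim_{\rho\to0}\omega(\Lambda,\Gamma_\rho)$. The limit exists by monotonicity.

## 3 Strong and regular solutions to vector optimization problems

**Definition 3.1** [4] *The solution $x_0$ is* strong of order $q>0$ *if there is $\alpha>0$ such that every $x\in A_0$ close to $x_0$ admits $s_x\in S_0$ with*

$$f(x)-f(s_x)+\alpha\|x-s_x\|^qB_Y\subset\mathcal K.$$

In [4] the point $s_x$ is also required to lie in a ball around $x_0$. Here $s_x\to x_0$ as $x\to x_0$ automatically, since a cluster point $s\ne x_0$ would satisfy $f(x_0)-f(s)\in\operatorname{int}\mathcal K$.

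**Definition 3.2** *The solution $x_0$ is* regular *if*

*(R1) $x\in A_0$ and $x\preceq x_0$ imply $x=x_0$,*

*(R2) $\dim V(x_0)=p$, and $x_0$ is a critical point of $\langle\lambda,f\rangle+\langle\mu,g\rangle$ for some $\lambda$ which is positive on $\mathcal K\setminus\{0\}$ and some $\mu$ with all $\mu_j>0$,*

*(R3) the Hessian of this function at $x_0$ is positive definite on $V(x_0)^\perp$.*

**Lemma 3.1** *A regular solution $x_0$ is strong of order 2. Moreover, there are a neighbourhood $U$ of $x_0$, a smooth map $\sigma:U\to S_0$ and $C_1>0$ with the following properties.*

*(i) $S_0\cap U$ is a manifold of dimension $m-1$. On it $g=0$, and $V(s)$ has dimension $p$ and varies smoothly.*

*(ii) For $s\in S_0\cap U$ we have $\sigma(s)=s$, and $D\sigma(s)$ vanishes on $V(s)^\perp$. The set $\{\sigma=x_0,\ g=0\}$ is a manifold of dimension $n-p$.*

*(iii) Let $y\in A_0\cap U$, $s=\sigma(y)$, $\|y-s\|\le\delta\le1$ and $\|g(y)\|\le\delta^2$. Then every $z\in A_0$ with $z\preceq y$ satisfies*

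$$\|z-s\|\le C_1\delta,\qquad \|\pi_{V(s)}(z-s)\|\le C_1\delta^2,\qquad \|z-s\|\le C_1(\operatorname{dist}(z,S_0)+\delta^2).$$

**Proof.** Choose $e\in\operatorname{int}\mathcal K$ with $\langle\lambda,e\rangle=1$. Put $v=-g$ and write

$$f(x)=f(x_0)+t(x)+\varphi(x)e,\qquad t(x)\in\lambda^\perp.$$

A linear relation between the gradients of the components of $(t,v)$ at $x_0$ has the form $\sum a_i\nabla f_i+\sum b_j\nabla g_j=0$ with $\langle a,e\rangle=0$. By (R2), $(a,b)$ is a multiple of $(\lambda,\mu)$, so it is zero. Hence $(t,v)$ can be completed to coordinates $(t,v,w)$ centred at $x_0$, with $w\in\mathbb R^{n-p}$. The $w$-directions at $x_0$ span $V(x_0)^\perp$.

Up to a constant, the function in (R2) is $\varphi-\langle\mu,v\rangle$. Thus at the origin $\partial_t\varphi=0$, $\partial_w\varphi=0$, $\partial_v\varphi=\mu$, and $\partial_w^2\varphi$ is positive definite. The equation $\partial_w\varphi(t,0,w)=0$ therefore has a smooth solution $w=\bar w(t)$. We replace $w$ by $w-\bar w(t)$ and denote by $\chi(t,v,w)$ the point with the new coordinates $(t,v,w)$.

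Put $\psi(t)=\varphi(t,0,0)$ and $h=\varphi-\psi(t)$. Then $\nabla\psi(0)=0$. At feasible points near $x_0$ we have $v\ge0$, and so

$$c(\|v\|+\|w\|^2)\le h\le C(\|v\|+\|w\|^2). \tag{2}$$

Let $y,z\in A_0$ and $z\preceq y$. By (R1) and compactness, $z$ is as close to $x_0$ as we wish if $y$ is close enough. On $\mathcal K$ the norm is bounded by a multiple of $\langle\lambda,\cdot\rangle$, so $\|t(y)-t(z)\|\le C_0(\varphi(y)-\varphi(z))$. Near the origin $\|\nabla\psi\|\le1/(2C_0)$, and therefore

$$\|t(y)-t(z)\|\le2C_0\,(h(y)-h(z)). \tag{3}$$

If $h(y)=0$, then (2) and (3) give $z=y$, so $y\in S_0$. In general put $\sigma(y)=\chi(t(y),0,0)\in S_0$. Then $f(y)-f(\sigma(y))=h(y)e$ and $h(y)\ge c\|y-\sigma(y)\|^2$. Thus $x_0$ is strong of order 2, and $S_0=\{v=0,\ w=0\}$ near $x_0$.

For $s\in S_0$ near $x_0$, the space $V(s)$ has dimension at most $p$ and contains the $p$ independent gradients of $(t,v)$. Hence $V(s)^\perp$ is the range of $\partial_w\chi$ at $s$. This proves (i) and (ii).

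In (iii) we have $h(y)\le C\delta^2$. By (2) and (3),

$$\|t(z)-t(y)\|+\|v(z)\|+\|w(z)\|^2\le C\delta^2 .$$

Taylor's formula gives $z-s=\partial_w\chi(t(y),0,0)\,w(z)+O(\delta^2)$. The first term lies in $V(s)^\perp$. Since also $\|w(z)\|\le C\operatorname{dist}(z,S_0)$, all three estimates follow. □

## 4 Hölder calmness of solutions to discretized problems

In this section we show that a set which meets all plates of a given size has a small error.

**Proposition 4.1** *Let $x_0$ be strong of order $q$. For every small $\rho$ there are $\rho',c,C>0$ with the following property. If $d\le c$ and $P$ meets all plates $T(a,V(s),d)$ with $a\in X$ and $s\in S_\rho$, then $E_{\rho'}(P)\le Cd^{2/q}$.*

**Proof.** We may assume that $\langle\nabla g_j,\xi\rangle\le-1$ on $x_0+\rho B_X$. For $s\in S_\rho$ take $z\in P\cap T(s+Md^2\xi,V(s),d)$. If $Md\|\xi\|\le1$, then $\|z-s\|\le2d$ and

$$g_j(z)\le g_j(s)-Md^2+Cd^2,$$

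with $C$ independent of $M$. Fix $M$ larger than this constant. For small $d$ we obtain

$$z\in A_0\cap P,\qquad \|z-s\|\le 2d,\qquad \|f(z)-f(s)\|+\|g(z)-g(s)\|\le C_2d^2. \tag{4}$$

Choose $\rho'$ so that $s_y\in S_\rho$ for all $y\in A_0$ with $\|y-x_0\|<\rho'$. Let such a $y$ belong to $S(P)$, and apply (4) with $s=s_y$. If $\alpha\|y-s\|^q>C_2d^2$, then $f(y)-f(z)\in\operatorname{int}\mathcal K$, which is impossible. Hence $\|y-s\|\le Cd^{2/q}$. □

**Theorem 4.1** *Let $x_0$ be strong of order $q$. For every small $\rho$ there are $\rho',c,C>0$ such that*

$$E_{\rho'}(\Lambda)\le C\,D(\Lambda,\Gamma_\rho)^{2/q}$$

*for all lattices with $D(\Lambda,\Gamma_\rho)\le c$. Consequently $\gamma(\Lambda)\ge2\beta(\omega)/q\ge1/q$ for every lattice.*

**Proof.** Combine Proposition 4.1 with Lemmas 2.1 and 2.2. □

## 5 The exact order of calmness

In this section $x_0$ is regular. For small $\rho$ the set $S_\rho$ is connected. The subspace $W=\bigcap_{s\in S_\rho}V(s)$ can only grow as $\rho$ decreases, so it is constant for small $\rho$. Put

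$$N(s)=\operatorname{span}\{\nabla g_j(s)\}_j,\qquad N_\rho=\bigcup_{s\in S_\rho}N(s),\qquad \Gamma'_\rho=N_\rho\cup W,$$

and $\omega'=\lim_{\rho\to0}\omega(\Lambda,\Gamma'_\rho)$. Clearly $\omega'\le\omega$.

A dual vector $k$ distributes the lattice over parallel hyperplanes. We shall find a lattice point which can be dominated only from within its own hyperplane. The tilt of this hyperplane then keeps all dominating points away from $S_0$.

**Proposition 5.1** *For every small $\rho$ there is $c>0$ with the following property. Let $0<d\le c$, and let $\Lambda$ be a lattice with $D(\Lambda,N_\rho)\le cd$. If some $k\in\Lambda^*\setminus\{0\}$ and $s_1\in S_{\rho/2}$ satisfy*

$$d\|k\|\le\operatorname{dist}(k,V(s_1))\le1/d, \tag{5}$$

*then $E_\rho(\Lambda)\ge cd$.*

**Proof.** Put $\theta=k/\|k\|$. Write the projection of $\theta$ onto $V(s_1)^\perp$ as $\varepsilon\nu$, with $\varepsilon>0$ and $\|\nu\|=1$. By (5),

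$$\varepsilon\ge d,\qquad \varepsilon d\|k\|\le1.$$

Let $\delta=\eta d$, where $\eta\in(0,1)$ is a small constant. The number $c$ is chosen after $\eta$. The constants implied by $O(\cdot)$ do not depend on $\eta,d,k,s_1$ or $\Lambda$.

If $c\le\eta^2/\kappa$, Lemma 2.1 gives a point

$$y\in\Lambda\cap T(s_1+\delta\nu+M\delta^2\xi,\ N(s_1),\ \eta\delta).$$

When $Md\|\xi\|\le1$ we have $\|y-s_1-\delta\nu\|\le2\eta\delta$. Since $g(s_1)=0$ and $\nu\perp N(s_1)$,

$$g_j(y)=M\delta^2\langle\nabla g_j(s_1),\xi\rangle+O(\delta^2),$$

where the last constant is independent of $M$. Fix $M$ large. Then $y\in A_0$ and $g(y)=O(\delta^2)$.

Put $s=\sigma(y)$. By Lemma 3.1(ii),

$$s=s_1+O(\eta\delta),\qquad y-s=\delta\nu+O(\eta\delta). \tag{6}$$

Take $z\in S(\Lambda)$ with $z\preceq y$. Lemma 3.1(iii), with a fixed multiple of $\delta$, applies both to $z$ and to $y$ itself. It gives

$$y-z=O(\delta),\qquad \pi_{V(s)}(y-z)=O(\delta^2).$$

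By (6), the projection of $\theta$ onto $V(s)^\perp$ is $\varepsilon\nu+O(\eta\delta)$. Hence

$$\langle\theta,y-z\rangle=\varepsilon\langle\nu,y-z\rangle+O(\delta^2). \tag{7}$$

Since $\delta^2\le\eta\varepsilon\delta$, it follows that $\langle k,y-z\rangle=O(\|k\|\varepsilon\delta)=O(\eta)$. This number is an integer, so it vanishes if $\eta$ is small.

Now (7) yields $\langle\nu,y-z\rangle=O(\eta\delta)$. Together with (6) this gives, for small $\eta$,

$$\|z-s\|\ge\langle\nu,z-s\rangle\ge\delta/2.$$

By the last estimate of Lemma 3.1(iii),

$$\operatorname{dist}(z,S_0)\ge\frac{\delta}{2C_1}-O(\delta^2)\ge\frac{\eta d}{4C_1}$$

if $c$ is small. Finally $\|z-x_0\|<\rho$, because $z-s_1=O(\delta)$. □

We can now prove the main result.

**Theorem 5.1** *Let $x_0$ be regular. For every small $\rho$ there are $\rho',c,C>0$ such that every lattice with $D(\Lambda,\Gamma_\rho)\le c$ satisfies*

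$$E_{\rho'}(\Lambda)\le C\,D(\Lambda,\Gamma_\rho),\qquad E_\rho(\Lambda)\ge c\,D(\Lambda,\Gamma_{\rho/2})-C\,D(\Lambda,\Gamma'_\rho). \tag{8}$$

*For every lattice with $\omega>\omega'$,*

$$\gamma(\Lambda)=\beta(\omega)=\frac{1+\omega}{1+2\omega}.$$

**Proof.** Theorem 4.1 with $q=2$ gives the first estimate in (8), and also $\gamma(\Lambda)\ge\beta(\omega)$.

Put $d=D(\Lambda,\Gamma_{\rho/2})/2$. For the second estimate it suffices to prove $E_\rho(\Lambda)\ge cd$ under the assumption $D(\Lambda,\Gamma'_\rho)\le c_1d$, where $c_1$ is a small constant. There are $k\in\Lambda^*\setminus\{0\}$ and $s_2\in S_{\rho/2}$ with

$$d\|k\|<1/d,\qquad \operatorname{dist}(k,V(s_2))<1/d.$$

Suppose that $\operatorname{dist}(k,V(s))<1/d$ for all $s\in S_{\rho/2}$. The space $W$ is the intersection of a fixed finite family of these spaces $V(s)$. The sum of the distances to them is a seminorm with kernel $W$, so $\operatorname{dist}(k,W)\le C/d$. Then $D(\Lambda,\Gamma'_\rho)\ge\min\{d,d/C\}$, which is impossible for small $c_1$.

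By connectedness, therefore, $\operatorname{dist}(k,V(s_1))=1/d$ for some $s_1\in S_{\rho/2}$. Thus (5) holds, and Proposition 5.1 completes the proof of (8).

Finally let $\omega'<\tau'<\tau<\omega$. For every small $\rho$, Lemma 2.2 gives

$$D(u\Lambda,\Gamma'_\rho)=O(u^{\beta(\tau')})=o(u^{\beta(\tau)}),$$

while $D(u\Lambda,\Gamma_{\rho/2})\ge u^{\beta(\tau)}$ along a sequence $u\to0$. By (8), $\gamma(\Lambda)\le\beta(\tau)$. It remains to let $\tau\to\omega$. □

**Corollary 5.1** *Let $x_0$ be regular, $m\ge2$, $\ell=0$ and $W=\{0\}$. Then for every lattice*

$$\frac12\le\gamma(\Lambda)=\beta(\omega)\le\frac n{n+m-1}.$$

*If $m=2$, then moreover $\gamma(\Lambda)\le(n-1)/n$.*

**Proof.** Here $\Gamma'_\rho=\{0\}$, so $\omega'=0$. If $\dim V=p$, Minkowski's convex body theorem, applied to the bodies

$$\{k:\|\pi_Vk\|\le Q,\ \operatorname{dist}(k,V)\le CQ^{-p/(n-p)}\},\qquad Q\to\infty,$$

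gives $\omega(\Lambda,V)\ge p/(n-p)$. Hence $\omega\ge p/(n-p)>0$, and Theorem 5.1 gives the first assertion.

Let $m=2$. Then $V(s)$ is spanned by a continuous vector $b(s)$. Since $W=\{0\}$, there are $s,s'\in S_\rho$ with $b(s)$ and $b(s')$ independent. The nonempty open cone $\{z:\langle z,b(s)\rangle>0>\langle z,b(s')\rangle\}$ contains some $z\in\Lambda$. By connectedness, $V(s'')\subset z^\perp$ for some $s''\in S_\rho$. The lattice $\Lambda^*\cap z^\perp$ has rank $n-1$, and Minkowski's theorem in $z^\perp$ gives $\omega\ge1/(n-2)$, read as $\infty$ if $n=2$. □

**Example 5.1** Let $n=3$, $\mathcal K=\mathbb R^2_+$, let $A_0$ be a large ball, and let

$$f_1(x)=\tfrac12\|x\|^2,\qquad f_2(x)=\tfrac12\sum_{j=1}^3j\,(x_j-1/j)^2.$$

The points $s(t)=(t/(1+jt))_{j=1}^3$, $t>0$, are regular solutions, with $V(s(t))=\mathbb Rs(t)$ and $W=\{0\}$. Let $x_0$ be any of them. Rational values of $t$ give rational lines, so $\gamma(\mathbb Z^3)=1/2$.

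All these lines lie in the zero set of the form $F(x)=x_1x_2+x_2x_3-2x_1x_3$, which has signature $(2,1)$. Let $\Lambda^*$ be generated by a basis in which $F=k_1^2+k_2^2-3k_3^2$. This form has no nontrivial integer zero, so $|F(k)|\ge1$ and $\operatorname{dist}(k,\Gamma_\rho)\ge c/\|k\|$ for $k\ne0$. Thus $\omega\le1$, and Corollary 5.1 gives $\gamma(\Lambda)=2/3$.

By Theorem 6.1 below, the same solution has order $3/5$ for almost every lattice.

## 6 Typical lattices and integer quadratic problems

"Almost every lattice" means $G\mathbb Z^n$ for Lebesgue almost every matrix $G$. We use two facts about a Haar distributed lattice of determinant one in $\mathbb R^n$, $n\ge2$, and a measurable set $\Omega\not\ni0$. By Siegel's mean value theorem [9], the lattice meets $\Omega$ with probability at most $\operatorname{vol}\Omega$. By [1, Theorem 2.2], it misses $\Omega$ with probability at most $C_n/\operatorname{vol}\Omega$.

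**Lemma 6.1** *Let $n\ge2$, $0\le r\le n$, let $\Gamma$ be a nonempty union of subspaces, and put $\Omega_d=\{x:0<\|x\|<1,\ \operatorname{dist}(x,\Gamma)<d\}$. For almost every lattice and all small $u$ the following hold.*

*(i) If $\operatorname{vol}\Omega_d\le Cd^{n-r}$ for small $d$, then $D(u\Lambda,\Gamma)\le C(u^n|\log u|^2)^{1/(n+r)}$.*

*(ii) If $\operatorname{vol}\Omega_d\ge cd^{n-r}$ for small $d$, then $D(u\Lambda,\Gamma)\ge c(u^n|\log u|^{-2})^{1/(n+r)}$.*

**Proof.** After rescaling we may take $\Lambda$, and hence $\Lambda^*$, to be Haar distributed. By (1), $D(u\Lambda,\Gamma)>d$ exactly when $\Lambda^*$ meets $ud^{-2}\Omega_d$. The volume of this set is at most $Cu^nd^{-n-r}$ in case (i), and at least $cu^nd^{-n-r}$ in case (ii).

Take $u=2^{-j}$, with $d^{n+r}=u^nj^2$ in case (i) and $d^{n+r}=u^nj^{-2}$ in case (ii). The exceptional events have probability $O(j^{-2})$. The Borel–Cantelli lemma and monotonicity in $u$ finish the proof. □

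From now on $r=\min\{n,p+m-1\}$.

**Definition 6.1** *A regular solution $x_0$ is* nondegenerate *if the map $(s,k)\mapsto k$, defined on the $(p+m-1)$-dimensional manifold $\{(s,k):s\in S_\rho,\ k\in V(s)\}$, has rank $r$ at some point $(x_0,k_0)$.*

For $m=2$ and $\ell=0$ this says that the line $V(s)$ turns with nonzero speed at $x_0$, as it does in Example 5.1.

**Theorem 6.1** *Let $m\ge2$ and let $x_0$ be regular and nondegenerate. For almost every lattice, every small $\rho$ and all sufficiently small $u$,*

$$u^{n/(n+r)}|\log u|^{-1}\le E_\rho(u\Lambda)\le u^{n/(n+r)}|\log u|.$$

*In particular $\gamma(\Lambda)=n/(n+r)$. The upper estimate does not require nondegeneracy.*

**Proof.** The set $\Gamma_\rho\cap2B_X$ lies in a Lipschitz image of a bounded subset of $\mathbb R^{p+m-1}$. Hence Lemma 6.1(i) applies to $\Gamma_\rho$. By nondegeneracy, the cone $\Gamma_{\rho/2}$ contains an $r$-dimensional submanifold, so Lemma 6.1(ii) applies to it.

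The set $N_\rho$ is described in the same way by $\ell+m-1=p$ parameters, and $\dim W\le p$. Thus Lemma 6.1(i) applies to $\Gamma'_\rho$ with $p$ in place of $r$. Since $p<r$, the last term in (8) is negligible. The assertion follows from (8), used for a sequence of radii tending to zero, because $2/(n+r)<1$. □

For convex quadratic problems we obtain a global statement.

**Corollary 6.1** *Let $2\le m\le n$, $r=\min\{n,2m-2\}$, $\mathcal K=\mathbb R^m_+$, and $f_i(x)=\frac12\langle Q_ix,x\rangle+\langle b_i,x\rangle$ with symmetric positive definite $Q_i$. Let $H(u)$ be the Hausdorff distance between $S(f,u\mathbb Z^n,\mathcal K)$ and $S(f,\mathbb R^n,\mathcal K)$. As $u\to0$,*

*(i) $H(u)=u^{n/(n+r)+o(1)}$ for almost all data $(Q_i,b_i)$,*

*(ii) $cu^{1/2}\le H(u)\le Cu^{1/2}$ for all rational data outside a proper algebraic set.*

**Proof.** For $\lambda\ge0$, $\lambda\neq0$, let $x(\lambda)$ be the minimizer of $f_\lambda=\sum\lambda_if_i$. It is a solution. Given $y$, let $s$ minimize $\max_i(f_i(\cdot)-f_i(y))$. Then $s=x(\lambda)$ for a probability vector $\lambda$ supported on the active indices. Hence

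$$f_i(y)-f_i(s)\ge f_\lambda(y)-f_\lambda(s)\ge\alpha\|y-s\|^2\quad\text{for all }i, \tag{9}$$

with a fixed $\alpha>0$. In particular, the solution set $S_0$ on $\mathbb R^n$ is the compact set of all $x(\lambda)$.

Let $\Gamma=\bigcup_{s\in S_0}V(s)$. By (9), the proof of Proposition 4.1 applies to all $y$ at once. Thus every solution on $u\Lambda$ lies within $CD(u\Lambda,\Gamma)$ of $S_0$. Conversely, some minimizer of $f_\lambda$ on $u\Lambda$ is a solution, and it lies within $Cu$ of $x(\lambda)$. In particular $H(u)=O(u^{1/2})$.

The set $\Gamma$ consists of the vectors $\sum a_i\nabla f_i(x(\lambda))$ with $\lambda$ a probability vector and $a\perp\lambda$. So it lies in a real algebraic variety of dimension at most $r$. Inside a fixed ball, the $d$-neighbourhood of such a variety has volume $O(d^{n-r})$ [12]. Hence Lemma 6.1(i) applies to $\Gamma$.

For the lower estimates take $A_0=\{\max_if_i\le M\}$ with $S_0\subset\operatorname{int}A_0$. Solutions on $A_0\cap P$ are then solutions on $P$. Put $x_0=x(1,\dots,1)$, $V=V(x_0)$ and $Q=\sum Q_i$, and consider the conditions

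$$\dim V=m-1,\qquad \dim(V+Q_1Q^{-1}V)=r. \tag{10}$$

The first makes $x_0$ regular. Since $\partial x/\partial\lambda_i=-Q^{-1}\nabla f_i(x_0)$, the derivative of $(\lambda,a)\mapsto\sum a_i\nabla f_i(x(\lambda))$ at $\lambda=(1,\dots,1)$, $a=(1,0,\dots,0)$ has range $V+Q_1Q^{-1}V$. So the second makes $x_0$ nondegenerate, with $k_0=\nabla f_1(x_0)$.

Conditions (10) require matrices depending rationally on the data to have their largest possible rank. They therefore hold outside a proper algebraic set once they hold in one example. Take $b_i=e_i$ for $i<m$ and $b_m=-\sum_{i<m}e_i$, where $e_i$ are the standard basis vectors. Take $Q_1=I+J/2$, $Q_m=I-J/2$, and $Q_i=I$ otherwise. Here $J$ interchanges $e_i$ and $e_{m-1+i}$ for $i\le r-m+1$ and annihilates the remaining basis vectors. Then $x_0=0$, $Q=mI$, and (10) holds.

Under (10), Theorem 6.1 and the upper estimate above give the asymptotics in (i) on $G\mathbb Z^n$ for almost every $G$. Equivalently, (i) holds for $f\circ G$ on $\mathbb Z^n$. The conditions used in Lemma 6.1 are Borel in the data, and each map $f\mapsto f\circ G$ preserves null sets. Fubini's theorem gives (i).

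Let the data be rational and satisfy (10). A nonzero multiple $k$ of $k_0$ lies in $\mathbb Z^n\cap V(x_0)$. Moreover $k\notin W$, since otherwise the map of Definition 6.1 would be constant along $s\mapsto(s,k_0)$ and would have rank at most $p<r$ there. Put $d=(u/\|k\|)^{1/2}$. For small $u$, connectedness gives $s_1\in S_{\rho/2}$ with $\operatorname{dist}(k,V(s_1))=d\|k\|$. The vector $k/u\in(u\mathbb Z^n)^*$ satisfies (5), and $D(u\mathbb Z^n,\{0\})\le u=o(d)$. Proposition 5.1 gives $H(u)\ge cu^{1/2}$. □

Replacing $b_i$ by $Rb_i$ and letting $R\to\infty$ turns this into a proximity theorem. The distance between the integer and the continuous efficient sets is $RH(1/R)$. It equals $R^{r/(n+r)+o(1)}$ in case (i) and has order $R^{1/2}$ in case (ii). For one objective it stays bounded.

## 7 Optimal discretization of vector optimization problems

For $0<d\le1$ put

$$P_d=\bigcup_{I\subset\{1,\dots,n\},\ |I|=p}\{x:\ x_i\in d^2\mathbb Z\text{ for }i\in I,\quad x_i\in d\mathbb Z\text{ for }i\notin I\}.$$

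This set depends on the problem only through $n$ and $p$. It has $O(d^{-(n+p)})$ points in any fixed bounded set.

**Definition 7.1** *For a fixed $\rho$, a locally finite set $P$ has* accuracy $\delta$ *if $E_\rho(P)\le\delta$ and $\operatorname{dist}(x_0,S(P))\le\delta$.*

A set chosen with knowledge of $S_0$ can be exact. To compare discretizations we therefore let the problem, or equivalently the set, undergo small rigid motions.

**Theorem 7.1** *Let $x_0$ be regular and let $\rho$ be small.*

*(i) There is $C$ such that $\Theta P_d$ has accuracy $Cd$ for every rigid motion $\Theta$ and all small $d$.*

*(ii) For every neighbourhood $\mathcal U$ of the identity in the group of rigid motions there is $c>0$ with the following property. If $\delta\le c$ and $\Theta P$ has accuracy $\delta$ for all $\Theta\in\mathcal U$, then $P$ has at least $c\delta^{-(n+p)}$ points in $x_0+\rho B_X$.*

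**Proof.** (i) We show that $P_d$ meets every plate $T(a,V,C_nd)$ with $\dim V\le p$. Enlarging $V$, we may assume that $\dim V=p$. In a matrix whose columns form a basis of $V^\perp$, choose $n-p$ rows with the largest absolute determinant. Let $I$ index the other rows. By Cramer's rule, $V^\perp$ is a graph over the coordinates outside $I$, with coefficients bounded by $1$.

Hence $a+V^\perp$ contains a point within $O(d)$ of $a$ whose coordinates outside $I$ lie in $d\mathbb Z$. Rounding its remaining coordinates to $d^2\mathbb Z$ moves it by $O(d^2)$ and gives the required point of $P_d$.

This property is preserved by rigid motions, so Proposition 4.1 gives $E_\rho(\Theta P_d)\le Cd$. By (4) with $s=x_0$, there is $y\in A_0\cap\Theta P_d$ with $y-x_0=O(d)$ and $g(y)=O(d^2)$. By Lemma 3.1(iii), any $z\in S(\Theta P_d)$ with $z\preceq y$ lies within $O(d)$ of $x_0$.

(ii) Using translations, we see that every point of a fixed small ball $B'$ around $x_0$ lies within $\delta$ of $P$. This settles the case $p=0$, so let $p\ge1$.

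Put $M=2C_1+1$ and $V=V(x_0)$. By Lemma 3.1(ii) there is $y$ with $\sigma(y)=x_0$, $g(y)=0$ and $\|y-x_0\|=M\delta$. Let $b\in P\cap B'$. If $B'$ and $\delta$ are small, the motion $\Theta x=y+R(x-b)$ belongs to $\mathcal U$ for all rotations $R$ in a fixed neighbourhood $\mathcal R$ of the identity.

Since $y\in A_0\cap\Theta P$, there is $z\in S(\Theta P)$ with $z\preceq y$. By Lemma 3.1(iii), $\|z-x_0\|<\rho$, and so $\operatorname{dist}(z,S_0)\le\delta$. The same lemma then gives

$$\|z-x_0\|\le C_1(\delta+M^2\delta^2)\le2C_1\delta,\qquad \|\pi_V(z-y)\|\le2C_1M^2\delta^2.$$

Thus for each $R\in\mathcal R$ the point $b'=\Theta^{-1}z\in P$ satisfies

$$\delta\le\|b'-b\|\le2M\delta,\qquad \|\pi_VR(b'-b)\|\le C\delta\|b'-b\|. \tag{11}$$

For fixed $b'\ne b$ and Haar distributed $R$, the direction of $R(b'-b)$ is uniform on the sphere. Since $\dim V=p<n$, the second inequality in (11) holds on a set of rotations of measure $O(\delta^p)$. These sets cover $\mathcal R$. Hence at least $c\delta^{-p}$ points of $P$ lie within $2M\delta$ of $b$.

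Finally, we can choose $c\delta^{-n}$ points $b\in P\cap B'$ for which the closed balls of radius $2M\delta$ are disjoint. Adding the counts proves (ii). □

Note that the best accuracy attainable with $N$ points, in the sense of Theorem 7.1, has order $N^{-1/(n+p)}$. Under the assumptions of Theorem 6.1 almost every lattice falls short of it by a power of $N$. For two objectives, under the assumptions of Corollary 5.1, every lattice does so along a sequence of meshes. We have not determined the exact order at solutions which are not regular, nor, in general, for lattices with $\omega=\omega'$.
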